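# A Short Convergence Proof for ADP-VRSGP via the Total Squared Step Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** ADP-VRSGP trains a non-convex model over a time-varying directed network using clipped gradients, decaying Gaussian noise, a varying learning rate, and fusion of past gradients. Its published convergence proof is long and imports its consensus estimate. We give a short, self-contained proof that bounds the consensus error, the curvature error, and the memory of the fused noise by one quantity, the total squared length of the steps. The proof applies to arbitrary small step sizes, does not assume bounded gradients, and recovers the published bound using one of its six conditions on the number of iterations. The printed statement needs two corrections: it must measure the global gradient, and its constant $C$ must depend on the schedule parameters as well as on the network. Explicit instances show that both corrections are necessary.

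## I. Introduction

Decentralized learning lets a network of devices train a common model without a server. When links are directed and change over time, a standard method is stochastic gradient push (SGP) [2], [3], which alternates local gradient steps with push-sum averaging [4]. Since the exchanged messages can reveal local data, differentially private (DP) versions clip each gradient and add Gaussian noise [5].

Wu, Liu, Wang, Yang, and Yu [1] proposed one such method, ADP-VRSGP. It couples stepwise noise decay with a dynamic learning rate (SDLR), and it averages recent gradients by progressive gradient fusion (PGF). Their main result, [1, Theorem 2], bounds the mean squared gradient by a fixed term, a noise term, and a term for staleness and clipping.

Their proof takes some twenty-five displays. It quotes a push-sum estimate, expands it into a six-term recursion for the consensus error, and substitutes that recursion and the descent inequality into each other. It also treats the fused noise as uncorrelated with the current gradient, although part of that noise has already moved the iterate.

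This paper makes three contributions.

1. We prove a convergence bound for arbitrary small step sizes (Theorem 1). The argument consists of one triangle inequality for the steps and one summed descent inequality. Its supporting estimates, including the one for push-sum, are proved in full.
2. We deduce the inequality of [1, Theorem 2] with all its printed coefficients (Theorem 2), accounting for the correlation of the fused noise.
3. We show that the statement is false if read verbatim, and we make two corrections. First, $\nabla f_i(z_i^t)$ must be $\nabla f(z_i^t)$, as it already is at the end of the proof in [1]. Second, $C$ cannot be determined by the network alone over all schedules. Ours is a network constant times an explicit function of the schedule parameters.

Section II discusses earlier work, and Sections III and IV describe the problem and the algorithm. Section V states the theorems, Section VI gives the counterexamples, and Section VII concludes. The appendices contain the proofs.

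## II. Related Work

**Distributed machine learning.** Nedić and Olshevsky [6] showed that perturbed push-sum tracks the network average. Our Lemma 3 is a summed form of that fact, proved by the classical Doeblin contraction argument [7]. Lin and Liu [8] give another tool for simplifying push-sum analyses. The closest antecedent of the proof in [1] is the non-convex analysis of Assran et al. [3], which treats a constant step size without clipping or fusion.

**Privacy-preserving methods.** Adapting the noise to the step size was studied in the centralized setting in [9], and SGP with constant-variance noise in [10]. The analyses in [11] and [12] cover clipped private push-sum. They use a constant step size and assume bounded gradients or bounded gradient second moments, so they do not yield the theorem considered here.

**Proof strategies.** Our ingredients are known. The summed descent inequality is that of Ghadimi and Lan [13]. Closing a loop of inequalities between norms of whole trajectories is the small-gain method of Nedić, Olshevsky, and Shi [14]. Comparing old noise with the gradient at the time it was drawn is a standard device for momentum methods; see [15]. The last instance in Section VI adapts a construction of Drori and Shamir [16]. Our contribution is to arrange these tools so that the steps are decomposed only once and no consensus recursion has to be solved.

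**Table I. Summary of notations**

| Notation | Description |
|---|---|
| $x_i^t,\ w_i^t,\ z_i^t$ | Model, push-sum weight, and debiased model |
| $g_i^t,\ \hat g_i^t,\ v_i^t$ | Stochastic, clipped, and fused gradient |
| $\zeta_i^t,\ \gamma_t$ | Privacy noise and step size |
| $\mathcal F,\ \vartheta,\ \tau$ | Fusion operator, fusion weight, and block length |
| $M,\ \varrho,\ \upsilon$ | Total noise, staleness, and clipping errors |
| $S,\ \theta,\ \Lambda$ | Constants of the schedule, the fusion, and the network |

## III. Preliminary and Problem Formulation

**Communication topology.** At iteration $t$, the $n$ nodes communicate through a deterministic, non-negative, column-stochastic matrix $P^t$. Node $j$ sends to node $i$ when $P^t_{ij}>0$.

**Decentralized learning problem.** The nodes minimize $f=\frac1n\sum_i f_i$ over $\mathbb R^d$, where $f^*=\inf f$ is finite. They start from $x_i^0=z_i^0=x^0$ and $w_i^0=1$, and we put $F_0=f(x^0)-f^*$. For $0\le t<T$, given directions $v_i^t$ and deterministic step sizes $\gamma_t>0$, they compute

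$$
x_i^{t+1}=\sum_jP^t_{ij}(x_j^t-\gamma_tv_j^t),\qquad w_i^{t+1}=\sum_jP^t_{ij}w_j^t,\qquad z_i^{t+1}=\frac{x_i^{t+1}}{w_i^{t+1}}. \tag{1}
$$

A bar denotes the mean over nodes. Column-stochasticity gives $\sum_iw_i^t=n$ and $\bar x^{t+1}=\bar x^t-\gamma_t\bar v^t$. We write $\gamma_{\min}$ and $\gamma_{\max}$ for the extreme step sizes, and $\Gamma=\sum_{t<T}\gamma_t^2$.

**A norm on trajectories.** For a random array $y=(y_i^t)$, let

$$
\|y\|_*^2=\frac1n\sum_{t=0}^{T-1}\sum_{i=1}^nE\|y_i^t\|^2 .
$$

A sequence without a node index is regarded as equal at all nodes, and $\gamma y$ denotes the array $(\gamma_ty_i^t)$. This is an $L^2$ norm. It does not increase when an array is averaged over nodes, or delayed in time and padded with zeros.

## IV. The ADP-VRSGP Algorithm

We recall the two modules of [1] and record one estimate for each.

### A. SDLR Strategy

Let $\mathcal H_t$ be the history before iteration $t$. Node $i$ draws a mini-batch gradient $g_i^t$ with $E[g_i^t\mid\mathcal H_t]=\nabla f_i(z_i^t)$. It clips this gradient to $\hat g_i^t=\min\{1,G_t/\|g_i^t\|\}\,g_i^t$, where the threshold $G_t$ starts at $G$ and may decay. It also draws fresh independent noise $\zeta_i^t\sim\mathcal N(0,\alpha_{T-t}^2\sigma_i^2I_d)$.

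For a privacy budget $(\epsilon_i,\delta_i)$, a sampling ratio $\varsigma_i$, and a constant $c_2$, the calibration in [1] is

$$
\sigma_i^2=\frac{G^2c_2^2\varsigma_i^2\ln(1/\delta_i)}{\epsilon_i^2}\sum_{t=0}^{T-1}\alpha_t^{-2}. \tag{2}
$$

Our proofs work for any $\sigma_i\ge0$ and do not use the privacy theorem of [1].

Fix $K>0$, $\Xi\in(0,1)$, and $p\in(-\frac12,\frac12]$, and let $s=\frac14-\frac p2$. This is the range in which the multiplier $t^s$ is non-decreasing and the exponent $2/(1+2p)$ used in [1] is positive. The step sizes are

$$
\gamma_t=\frac{\eta}{\beta_t},\qquad \eta=\frac{K\sqrt n}{T^p},\qquad
\beta_t=\begin{cases}\alpha_t\alpha_{T-t},&t\le\Xi T,\\ \alpha_t^2,&t>\Xi T.\end{cases} \tag{3}
$$

The theorem in [1] takes $\alpha_t=\sqrt K\,t^s$, which leaves $\gamma_0$ undefined, while the algorithm uses a staircase version. To cover both, we assume only that for some $\nu\ge1$,

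$$
\sqrt K\,\big(\max\{t,1\}/\nu\big)^s\le\alpha_t\le\sqrt K\,T^s\qquad(0\le t\le T). \tag{4}
$$

The power law with $\alpha_0=\alpha_1$ satisfies (4) with $\nu=1$. A staircase $\sqrt K(\lfloor t/\tau\rfloor+c)^s$ with $1\le c\le T-\lfloor T/\tau\rfloor$, as in the experiments of [1], satisfies it with $\nu=\tau$.

**Lemma 1.** *Let $S=12\nu^2/(\Xi(1+2p))$. Under (3) and (4),*

$$
\gamma_{\min}\ge\sqrt{n/T},\qquad \gamma_{\max}^2\le Sn\,T^{-(1+2p)/2},\qquad \Gamma\le Sn .
$$

*Proof.* See Appendix B.

### B. PGF Mechanism

A *block* is a maximal interval of iterations on which $\alpha_{T-t}$ is constant. Blocks have length at most $\tau$. For $\vartheta\in[0,1)$, define at each node

$$
(\mathcal Fy)^t=\begin{cases}y^t,&\text{if $t$ starts a block},\\ (1-\vartheta)y^t+\vartheta(\mathcal Fy)^{t-1},&\text{otherwise}.\end{cases}
$$

ADP-VRSGP is the iteration (1) with $v=\mathcal F(\hat g+\zeta)$, which is written $\tilde g$ in [1]. Its staleness, clipping, and noise errors are

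$$
\varrho=\|\mathcal F\hat g-\hat g\|_*^2,\qquad \upsilon=\|\hat g-g\|_*^2,\qquad M=\frac1{n^2}\sum_i\sigma_i^2\sum_{t<T}\gamma_t^2\alpha_{T-t}^2 .
$$

After inserting (2) and (3), these are the quantities of the same names in [1]. We also put $N=\|\gamma\zeta\|_*=\sqrt{ndM}$.

### C. Impact Analysis of the PGF Mechanism

Let

$$
\theta=\sum_{j=0}^{\tau-1}(j+1)\vartheta^j,\qquad h=\frac{1-\vartheta+2\vartheta^{2\tau-1}}{1+\vartheta}.
$$

Then $1\le\theta\le(1-\vartheta)^{-2}$ and $\frac{1-\vartheta}{1+\vartheta}\le h\le1$. Both constants equal $1$ when $\tau=1$. The next lemma shows that fused noise can correlate with an adapted sequence only through the increments of that sequence.

**Lemma 2.** *We have $\|\gamma\mathcal F\zeta\|_*\le N$. If each $\phi^t$ is square-integrable and $\mathcal H_t$-measurable, then*

$$
\sum_{t<T}\gamma_t\big|E\langle\phi^t,(\mathcal F\bar\zeta)^t\rangle\big|\le\theta N\,\big\|(\phi^{t+1}-\phi^t)_t\big\|_* .
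$$

*Proof.* See Appendix C.

## V. Theoretical Analysis

**Assumption 1.** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2.** For all $i$, $x$, and $t$,
$$\|\nabla f_i(x)-\nabla f(x)\|\le a,\qquad \frac1n\sum_iE\|g_i^t-\nabla f_i(z_i^t)\|^2\le m^2.$$

**Assumption 3.** Each $P^t$ has a positive diagonal, and its positive entries are at least $\omega>0$. For some integer $J$, the union of the graphs over each window $lJ\le t<(l+1)J$ is strongly connected.

The variance bound in Assumption 2 follows from the samplewise bound in [1], by convexity and because the conditional mean minimizes mean squared deviation. The bound $\omega$ is implicit in [1], whose imported consensus constants use the reciprocal of the largest out-degree in this role. We do not need the diameter bound assumed there.

**Lemma 3.** *Under Assumption 3, there is an integer $B\le nJ$ such that every product of $B$ consecutive mixing matrices is entrywise positive. Put $\Lambda=2B\omega^{-2B}$. Then $\Lambda\ge2n$, and for any directions $v$ the iteration (1) satisfies*

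$$
\|z-\bar x\|_*\le\Lambda\|\gamma v\|_* .
$$

*Proof.* See Appendix D.

We first state a bound that does not depend on the form of the schedule.

**Theorem 1.** *Under Assumptions 1–3, run ADP-VRSGP with any positive deterministic step sizes such that $48L\Lambda\gamma_{\max}\le1$. Then*

$$
\frac1{nT}\sum_{t=0}^{T-1}\sum_{i=1}^nE\|\nabla f(z_i^t)\|^2\le\frac{4F_0+33L\Lambda Z^2}{T\gamma_{\min}}, \tag{5}
$$

*where $Z=\sqrt\Gamma\,(a+m+\sqrt\varrho+\sqrt\upsilon)+\theta N$.*

Inserting Lemma 1 gives the main theorem of [1], with the two corrections described in Section I.

**Theorem 2.** *Let Assumptions 1–3 hold, and let the schedule satisfy (3) and (4). Take any $C\ge4\Lambda\theta\sqrt{S/h}$ and any $q\in[0,1)$. If*

$$
T\ge\Big(\frac{162nC^2L^2}{1-q^2}\Big)^{2/(1+2p)}, \tag{6}
$$

*then*

$$
\frac1{nT}\sum_{t=0}^{T-1}\sum_{i=1}^nE\|\nabla f(z_i^t)\|^2\le\frac{4F_0+5LA_1}{\sqrt{nT}}+\frac{4hdL(5A_2+1)M}{\sqrt{nT}}+\frac{4+5LA_3}{\sqrt{nT}}(\varrho+\upsilon), \tag{7}
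$$

*where*

$$
A_1=\frac{C^2\big(6\|x^0\|+108F_0+18(m^2+3a^2)\big)}{(1-q)^2},\qquad A_2=\frac{6C^2(n+9L)}{(1-q)^2},\qquad A_3=\frac{110C^2}{(1-q)^2}.
$$

*Proof of Theorems 1 and 2.* See Appendix A.

**Remark 1.** Condition (6) is one of the six lower bounds on $T$ imposed in [1]. The constant $C$ can be chosen independently of $T$, $d$, $K$, the losses, the clipping thresholds, and the privacy budgets. On any compact range of $(p,\Xi,\nu,\vartheta)$, it can be taken as a fixed multiple of the network constant $\Lambda$. For example, the exact power law with $s>0$ has $\tau=\nu=1$, and $C=40\Lambda$ then works for all $p\ge-\frac14$ and $\Xi\ge\frac14$.

**Remark 2.** We do not claim the faster noise rates of [1, Corollary 1], which do not follow from (7). For non-decreasing $\alpha_t$, Cauchy–Schwarz gives
$$\sum_t\gamma_t^2\alpha_{T-t}^2\sum_t\alpha_t^{-2}\ge\Big(\sum_t\gamma_t\Big)^2\ge nT.$$
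Under (2) with fixed budgets, the noise term in (7) therefore grows at least like $\sqrt T$ for every $p$.

## VI. Evaluation on Explicit Instances

This section shows that the two corrections are necessary. The proofs of the theorems do not use it.

### A. Setup

Every instance starts at $x^0=0$, has $F_0=0$, and meets all six conditions of [1] for large $T$. The convergence theorem does not restrict the privacy budgets, so we may choose $\sigma_i$ freely. We switch off clipping, and we sometimes set $\sigma_i$, $a$, or $m$ to zero. For fixed $T$, both sides of (7) are continuous at these limits by dominated convergence. A strict violation therefore persists for large finite $G$ and small positive $\sigma_i$, $a$, and $m$.

### B. Local Versus Global Gradients

Take $n=2$, $P^t_{ij}=\frac12$, $f_1(x)=x$, and $f_2(x)=-x$, with exact gradients, no noise, and $a=m=1$. The right side of (7) is $O(T^{-1/2})$, while $\|\nabla f_i\|\equiv1$. Hence (7) fails with $\nabla f_i$ in place of $\nabla f$.

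### C. Effect of the Fusion Weight $\vartheta$

Take $n=d=1$ and $p=\frac12$, so that $\gamma_t=T^{-1/2}$ and there is one block, of length $\tau=T$. Let $f(x)=Lx^2/2$ with $L=K=1/(4\sqrt T)$. Use exact gradients, $a=m=0$, and noise of variance $1$, so that $M=1$. Fix $\vartheta$, let $T\to\infty$, and write $\|X\|_2=(EX^2)^{1/2}$.

Put $Y^t=T^{-1/2}\sum_{r<t}(\mathcal F\zeta)^r$. In this sum, $\zeta^0$ has coefficient $(1-\vartheta^t)/(1-\vartheta)$, and $\zeta^k$ has coefficient $1-\vartheta^{t-k}$ for $1\le k<t$. Hence $\|Y^t\|_2^2$ increases with $t$ and equals $t/T+O(1/T)$.

Since $x^t=-Y^t-\frac1{4T}\sum_{r<t}(\mathcal Fx)^r$ and $\mathcal F$ forms convex combinations, induction gives
$$\tfrac23\|Y^t\|_2\le\|x^t\|_2\le\tfrac43\|Y^t\|_2.$$
The left side of (7) is thus at least $L^2(\frac29-o(1))$.

Also $\|x^{t+1}-x^t\|_2=O(T^{-1/2})$, so $\|(\mathcal Fx)^t-x^t\|_2=O(T^{-1/2})$ and $\varrho=O(L^2)$. As $T^{-1/2}=4L$, the right side of (7) equals

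$$
L^2\Big[16\,\frac{1-\vartheta}{1+\vartheta}\Big(\frac{30C^2}{(1-q)^2}+1\Big)+o(1)\Big].
$$

For fixed $C$ and $q$, inequality (7) therefore fails when $\vartheta$ is close to $1$.

### D. Effect of the Schedule Parameters $p$ and $\Xi$

Take $n=1$, no privacy noise, and the exact power law with $s>0$. Let
$$k=\lfloor T/2\rfloor,\qquad H_*=2\sum_{t<k}\gamma_t^2,\qquad \ell^2=H_*\sum_{t<T}\gamma_t.$$
For $u=(u_0,\dots,u_{k-1})\in\mathbb R^k$ and $y\in\mathbb R$, define

$$
f(u,y)=H(u)\big(1+\sin(y/\ell)\big),\qquad H(u)=\sum_{t<k}\gamma_t^2\big(1-\cos(\pi u_t/\gamma_t)\big).
$$

Then $f\ge f(0)=0$. Since $\ell^2\ge H_*$, the Hessian has norm at most $2\pi^2+\pi$, so we may take $L=25$.

Call $(\pm\gamma_0,\dots,\pm\gamma_{t-1},0,\dots,0)$ the points of depth $t$. Choose a smooth $\chi(u)$ with $\|\nabla\chi\|\le3$ whose gradient is the $t$-th coordinate vector at depth $t<k$ and zero at depth $k$. Affine functions vanishing at these points, multiplied by cutoffs on disjoint small balls, give such a $\chi$. The dataset has the two losses $f\pm\chi$, and each step samples one uniformly. We may take $m=3$ and $a=1$.

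Because $\nabla H$ vanishes at all these points, $u^t$ has depth $\min\{t,k\}$. Since $|\partial_yf|\le H_*/\ell$, we have $|y^t|\le\ell$. For $t\ge k$ it follows that $\|\nabla f\|\ge H_*\cos(1)/\ell\ge H_*/(2\ell)$. Thus $\sqrt T$ times the left side of (7) is at least

$$
\frac{\sqrt T\sum_{t<k}\gamma_t^2}{4\sum_{t<T}\gamma_t}\ \longrightarrow\ \frac{\int_0^{1/2}\varphi^2}{4\int_0^1\varphi},\qquad
\varphi(r)=\begin{cases}(r(1-r))^{-s},&r\le\Xi,\\ r^{-2s},&r>\Xi.\end{cases}
$$

This limit is unbounded as $p\downarrow-\frac12$ with $\Xi$ fixed, and also as $\Xi\downarrow0$ with $p=0$. In contrast, $\sqrt T$ times the right side is $5LA_1$, which here depends only on $C$ and $q$. So these constants cannot be chosen independently of $p$, or of $\Xi$.

## VII. Conclusion

The convergence bound for ADP-VRSGP, with two necessary corrections, follows once the consensus error and the noise memory are measured against the total squared step length. The schedule enters only through $\gamma_{\min}$, $\gamma_{\max}$, and $\Gamma$, so Theorem 1 also applies to other decay rules. We have not optimized the dependence on the network or on the fusion weight.

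## Appendix A. Proof of Theorems 1 and 2

**Proof of Theorem 1.** Put $\phi^t=\nabla f(\bar x^t)$ and

$$
V=\|\gamma v\|_*,\qquad U=\|\gamma\phi\|_*,\qquad R=\sqrt\varrho+\sqrt\upsilon,\qquad W=U+Z .
$$

These are finite because clipped gradients are bounded, the noise is Gaussian, and Assumptions 1 and 2 hold. Decompose the direction as

$$
v_i^t=\nabla f_i(\bar x^t)+e_i^t+\xi_i^t+r_i^t+(\mathcal F\zeta)_i^t, \tag{8}
$$

where $e_i^t=\nabla f_i(z_i^t)-\nabla f_i(\bar x^t)$, $\xi_i^t=g_i^t-\nabla f_i(z_i^t)$, and $r=\mathcal F\hat g-g$. Then $\|r\|_*\le R$, and Lemma 3 gives $\|e\|_*\le L\Lambda V$.

*Step 1: length of the steps.* Multiply (8) by $\gamma_t$ and apply the triangle inequality. By Assumption 2, Lemma 2, and $\gamma_{\max}\le\sqrt\Gamma$,

$$
V\le U+\gamma_{\max}L\Lambda V+\sqrt\Gamma\,(a+m+R)+N\le W+V/48 .
$$

Hence $V\le2W$.

*Step 2: descent.* Let

$$
\Phi=\max_{0\le k\le T}\Big(Ef(\bar x^k)-f^*+\sum_{t<k}\gamma_tE\|\phi^t\|^2\Big).
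$$

Smoothness gives
$$f(\bar x^{t+1})\le f(\bar x^t)-\gamma_t\langle\phi^t,\bar v^t\rangle+\tfrac L2\gamma_t^2\|\bar v^t\|^2.$$
Insert (8), take expectations, and sum over $t<k$. The first term of (8) has node mean $\phi^t$, and the $\xi$ term has zero conditional mean. Bound the $e$ and $r$ terms by Cauchy–Schwarz. Bound the noise term by Lemma 2, using $\|(\phi^{t+1}-\phi^t)_t\|_*\le LV$. Maximizing over $k$ yields

$$
\Phi\le F_0+UR+LV\big(\Lambda U+\theta N+V/2\big)\le F_0+UR+3L\Lambda W^2, \tag{9}
$$

where the last step uses $V\le2W$, $\theta N\le Z$, and $\Lambda\ge2$.

*Step 3: absorption.* We bound $U$ by $\Phi$ in two ways. The definition of $\Phi$ gives $U^2\le\gamma_{\max}\Phi$, so

$$
L\Lambda W^2\le2L\Lambda(U^2+Z^2)\le\Phi/24+2L\Lambda Z^2. \tag{10}
$$

Also, $f^*\le f(x-\nabla f(x)/L)\le f(x)-\|\nabla f(x)\|^2/(2L)$ for every $x$. Thus $E\|\phi^t\|^2\le2L\Phi$ and $U^2\le2L\Gamma\Phi$. Since $\sqrt\Gamma R\le Z$ and $\Lambda\ge2$,

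$$
UR\le Z\sqrt{2L\Phi}\le\Phi/8+2L\Lambda Z^2. \tag{11}
$$

Substituting (10) and (11) into (9) gives $3\Phi\le4F_0+32L\Lambda Z^2$.

Finally, Lemma 3 and Step 1 give $\|\nabla f(z)\|_*\le\|\phi\|_*+2L\Lambda W$. By the step-size condition and (10),

$$
\gamma_{\min}\|\nabla f(z)\|_*^2\le2\Phi+\tfrac16L\Lambda W^2\le3\Phi+L\Lambda Z^2\le4F_0+33L\Lambda Z^2 .
$$

Dividing by $T\gamma_{\min}$ proves (5). ∎

**Proof of Theorem 2.** The choice of $C$ gives $C^2\ge16\Lambda^2S$ and $hC^2\ge16\Lambda^2\theta^2$. By Lemma 1 and (6),

$$
(L\Lambda\gamma_{\max})^2\le\frac{\Lambda^2S}{162C^2}\le\frac1{2592}<\frac1{48^2}.
$$

So Theorem 1 applies, and $T\gamma_{\min}\ge\sqrt{nT}$. Using $\Gamma\le Sn$, $R^2\le2(\varrho+\upsilon)$, and $\Lambda\ge2n\ge2$, we obtain

$$
\begin{aligned}
33\Lambda Z^2&\le132\Lambda\big[Sn(a^2+m^2+2\varrho+2\upsilon)+\theta^2ndM\big]\\
&\le5C^2\big[a^2+m^2+2(\varrho+\upsilon)+hndM\big]\\
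&\le5A_1+5A_3(\varrho+\upsilon)+20hdA_2M .
\end{aligned}
$$

Inserting this into (5) proves (7). ∎

## Appendix B. Proof of Lemma 1

Since $p+2s=\frac12$, we have $\gamma_t=\sqrt{n/T}\cdot KT^{2s}/\beta_t$. By (4), $\beta_t\le KT^{2s}$, which proves the first claim.

Let $k_t=\min\{\max\{t,1\},\,T-t\}$. Then $\max\{t,1\}(T-t)\ge k_tT/2$, and $t^2\ge\Xi k_tT$ when $t>\Xi T$. In both cases of (3), therefore, $\beta_t\ge K(\Xi k_tT/(2\nu^2))^s$. As $0\le2s<1$,

$$
\gamma_t^2\le\frac{2\nu^2}{\Xi}\,nT^{2s-1}k_t^{-2s}.
$$

The second claim follows from $k_t\ge1$ and $1-2s=(1+2p)/2$. The third follows because $k_t$ takes each value at most three times, so that $\sum_tk_t^{-2s}\le3T^{1-2s}/(1-2s)$. ∎

## Appendix C. Proof of Lemma 2

Unrolling the recursion writes $(\mathcal F\zeta)^t$ as a convex combination of those $\zeta^{t-j}$, $0\le j<\tau$, that lie in the block of $t$. The weight of $\zeta^{t-j}$ is at most $\vartheta^j$, and $\zeta^{t-j}$ has the same law as $\zeta^t$. Convexity proves the first claim.

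For the second claim, $E\langle\phi^{t-j},\bar\zeta^{t-j}\rangle=0$. In the term of lag $j$ we may therefore replace $\phi^t$ by $\phi^t-\phi^{t-j}$, which is a sum of $j$ delayed increments. By Cauchy–Schwarz, lag $j$ contributes at most $j\vartheta^jN\|(\phi^{t+1}-\phi^t)_t\|_*$ to the sum over $t$. Summing over $j$ completes the proof. ∎

## Appendix D. Proof of Lemma 3

Any $nJ$ consecutive iterations contain $n-1$ full windows. The set of nodes reached from a given node never shrinks, because of the self-loops, and it grows in each full window until it contains every node. So $B=nJ$ is admissible.

For any admissible $B$, a product $\Pi$ of $B$ consecutive matrices has all entries at least $\mu=\omega^B$. Its columns sum to $1$, so $n\mu\le1$ and $\Lambda=2B/\mu^2\ge2n$. Moreover, $w_i^t\ge\mu$ for all $t$. This follows from the self-loops when $t<B$, and from $w_i^t\ge\mu\sum_jw_j^{t-B}$ otherwise.

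For $u=(u_1,\dots,u_n)$, write $|u|_1=\sum_i\|u_i\|$. No $P^t$ increases this norm. If $\sum_iu_i=0$, then $\Pi u=(\Pi-\mu\mathbf 1\mathbf 1^\top)u$. The matrix on the right is non-negative with column sums $1-n\mu$, so $|\Pi u|_1\le(1-n\mu)|u|_1$.

Now let $u_i^t=w_i^t(z_i^t-\bar x^t)$ and $y_i^t=\gamma_t(v_i^t-w_i^t\bar v^t)$. By (1),

$$
u^0=0,\qquad u^{t+1}=P^t(u^t-y^t),\qquad \sum_iy_i^t=0,\qquad |y^t|_1\le2\gamma_t|v^t|_1 .
$$

Unrolling this recursion gives

$$
\max_i\|z_i^t-\bar x^t\|\le\frac{|u^t|_1}{\mu}\le\frac2\mu\sum_{j=1}^t(1-n\mu)^{\lfloor j/B\rfloor}\,\gamma_{t-j}|v^{t-j}|_1 .
$$

The weights $(1-n\mu)^{\lfloor j/B\rfloor}$ sum to at most $B/(n\mu)$. By Cauchy–Schwarz, each delay of the sequence $(\gamma_t|v^t|_1)_t$ has $\|\cdot\|_*$-norm at most $n\|\gamma v\|_*$. The triangle inequality now gives $\|z-\bar x\|_*\le(2B/\mu^2)\|\gamma v\|_*$. ∎

## References

[1] X. Wu, T. Liu, X. Wang, M. Yang, and J. Yu, "ADP-VRSGP: Decentralized learning with adaptive differential privacy via variance-reduced stochastic gradient push," arXiv:2510.20157, 2025. All references to its statements are to the arXiv text.

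[2] A. Nedić and A. Olshevsky, "Stochastic gradient-push for strongly convex functions on time-varying directed graphs," *IEEE Trans. Autom. Control*, 2016.

[3] M. Assran, N. Loizou, N. Ballas, and M. Rabbat, "Stochastic gradient push for distributed deep learning," in *Proc. ICML*, 2019.

[4] D. Kempe, A. Dobra, and J. Gehrke, "Gossip-based computation of aggregate information," in *Proc. FOCS*, 2003.

[5] M. Abadi et al., "Deep learning with differential privacy," in *Proc. ACM CCS*, 2016.

[6] A. Nedić and A. Olshevsky, "Distributed optimization over time-varying directed graphs," *IEEE Trans. Autom. Control*, 2015.

[7] E. Seneta, *Non-negative Matrices and Markov Chains*. Springer, 1981.

[8] Y. Lin and J. Liu, "An analysis tool for push-sum based distributed optimization," arXiv:2304.09443, 2023.

[9] X. Wu, L. Wang, I. Cristali, Q. Gu, and R. Willett, "Adaptive differentially private empirical risk minimization," arXiv:2110.07435, 2021.

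[10] Z. Zhu, Y. Huang, X. Wang, and J. Xu, "PrivSGP-VR: Differentially private variance-reduced stochastic gradient push with tight utility bounds," in *Proc. IJCAI*, 2024.

[11] Z. Zhu, Y. Huang, X. Wang, S. Ji, and J. Xu, "Dyn-D²P: Dynamic differentially private decentralized learning with provable utility guarantee," in *Proc. IJCAI*, 2025.

[12] Y. Zhou et al., "Differentially private decentralized nonconvex optimization over time-varying directed networks with partial communication," arXiv:2602.11544, 2026.

[13] S. Ghadimi and G. Lan, "Stochastic first- and zeroth-order methods for nonconvex stochastic programming," *SIAM J. Optim.*, 2013.

[14] A. Nedić, A. Olshevsky, and W. Shi, "Achieving geometric convergence for distributed optimization over time-varying graphs," *SIAM J. Optim.*, 2017.

[15] A. Défossez, L. Bottou, F. Bach, and N. Usunier, "A simple convergence proof of Adam and Adagrad," *Trans. Mach. Learn. Res.*, 2022.

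[16] Y. Drori and O. Shamir, "The complexity of finding stationary points with stochastic gradient descent," in *Proc. ICML*, 2020.
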